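# Distributed Graph Filtering with Near-Optimal Worst-Case Rounds and Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Chebyshev method applies a graph filter of degree $K$ in $K$ rounds, with $2K$ messages per edge. We ask how much of this communication is necessary. For a continuous multiplier $g:[0,1]\to[-1,1]$, let $K$ be the polynomial degree needed on the whole interval, and $Q$ the largest degree needed on a band $[a/4,a]$. On every weighted graph whose combinatorial Laplacian is scaled to have spectrum in $[0,1]$, one linear protocol applies $g$ in $\tilde O(K)$ rounds and sends $\tilde O(Q+1)$ numbers per edge on average. The hidden factors are polylogarithmic in $K$ and the inverse error, and do not depend on the size, degrees or weights of the network. The protocol is designed offline for a known graph, and its messages may be vectors. For Tikhonov denoising and heat smoothing, the traffic per edge falls from $K$ to a polylogarithm of $K$ at nearly the same delay. In the worst case over graphs, both bounds are tight up to logarithmic terms and a constant factor in the error. This holds among all protocols, linear or not, that have a signal-independent schedule and use at most $c\log N$ rounds on $N$ nodes. In the same class, if the Laplacian is replaced by an arbitrary positive semi-definite matrix supported on the graph, the Chebyshev message count is essentially optimal for every $g$.

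## I. Introduction

A network that filters a signal held by its own nodes has two main costs. The number of communication rounds sets the delay, and the amount of transmitted data sets the energy use. The method of Shuman, Vandergheynst, Kressner and Frossard [1] ties both costs to the degree of one polynomial. We show that they are governed by two different degrees, and that a single protocol nearly attains both.

### A. The Network and the Communication Model

Let $\mathcal G=\{\mathcal V,\mathcal E,W\}$ be a connected, undirected, weighted graph with $N\ge2$ nodes and hop distance $d(x,y)$. Its combinatorial Laplacian $L$ is scaled so that $\lambda_{\max}(L)\le1$. Node $x$ holds the entry $f_x$ of a signal $f\in\mathbb R^N$.

A *protocol* runs in synchronous rounds. Its *schedule* specifies who sends a message to which neighbor in each round. The schedule and the local rules may depend on the whole graph and on the filter, but the schedule may not depend on $f$. Local rules are arbitrary Borel functions, and the protocol is *linear* if they are all linear.

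As in [1], a message is a vector of real numbers. The *volume* of a protocol is the total length of its messages. We impose no capacity limit on individual edges.

### B. The Filtering Task

A protocol *applies $g(L)$ with error $\varepsilon$* if the vector $F(f)$ of node outputs satisfies
$$\|F(f)-g(L)f\|\le\varepsilon\|f\|\quad\text{for all }f .$$
Norms are Euclidean for vectors and spectral for matrices.

Algorithm 1 of [1] applies a polynomial of degree $K$ in $K$ rounds with volume $2K|\mathcal E|$. Neither the round count nor the volume per edge grows with $N$. We look for the best guarantees of this kind.

### C. Related Work

Rational filters [2] and node- or edge-varying filters [3], [4] enlarge the polynomial design space. They still exchange data over the edges at every step of a recursion.

The Laplacian solvers of Forster et al. [5] and Anagnostides et al. [6] are the closest distributed algorithms. They embed coarse graphs in the network and respect edge capacities, which we do not attempt. Their overhead is $N^{o(1)}$, and their round bounds depend on global parameters of the network. Reductions from the heat kernel to linear systems are known in the centralized setting [7].

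Scaman et al. [8] prove round lower bounds for decentralized optimization. Montanaro and Shao [9] and Dereziński, Epperly and Meyer [10] relate approximation degree to query and matrix-vector complexity. These results do not bound the number of messages. We know of no earlier message lower bound in terms of approximation degree, and of no earlier protocol that keeps nearly the Chebyshev delay with polylogarithmic traffic on all graphs.

Our construction uses sparsified Cholesky elimination [11], random terminals that shorten walks [12], and barrier sparsification [13], [14]. It also uses the passage from small-set expansion to heat kernel decay [15], [16]. Lee [17] reweights vertices to control random walks, which is similar in spirit to Section IV-B.

### D. Main Contributions

In the model above, we i) give a protocol for every continuous multiplier whose delay follows the usual degree $K$ and whose volume follows a degree $Q$ that can be far smaller; ii) prove matching worst-case lower bounds for protocols with at most $c\log N$ rounds; and iii) show that, for such protocols, the saving disappears when $L$ is replaced by a general sparse positive semi-definite matrix.

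Section II states the results and Section III gives examples. Section IV treats the Tikhonov filter, which is the central case, and Section V passes to all multipliers. Section VI describes the lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

## II. Approximation Degrees and Main Results

Throughout, $g:[0,1]\to[-1,1]$ is continuous, $0<\varepsilon\le1/4$, and $c,C$ denote positive absolute constants.

**Definition 1.** Let $\deg_\varepsilon(g;I)$ be the least degree of a polynomial within $\varepsilon$ of $g$ on the interval $I$. The *degree* and the *band degree* of $g$ are
$$K_\varepsilon(g):=\deg_\varepsilon(g;[0,1]),\qquad Q_\varepsilon(g):=\sup_{0<a\le1}\deg_\varepsilon(g;[a/4,a]).$$

Clearly $Q_\varepsilon\le K_\varepsilon$.

**Theorem 1.** *Let $K=K_\varepsilon(g)$, $Q=Q_\varepsilon(g)$ and $\Lambda=\log((K+2)/\varepsilon)$. On every graph with $\lambda_{\max}(L)\le1$, some linear protocol applies $g(L)$ with error $2\varepsilon$ in $O(K\Lambda^C)$ rounds and with volume $O((Q+1)|\mathcal E|\Lambda^C)$.*

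**Theorem 2.** *The following hold for arbitrary protocols with signal-independent schedules.*

*(a) If $g(L)$ can be applied with error $\varepsilon$ in $R$ rounds on every cycle with edge weights $1/4$, then $R\ge K_\varepsilon(g)$.*

*(b) Suppose that on every sufficiently large 6-regular graph with equal edge weights and $\lambda_{\max}(L)\le1$, some protocol applies $g(L)$ with error $\varepsilon$, using at most $c\log N$ rounds and at most $\mu|\mathcal E|$ messages of any length. Then*
$$Q_{2\varepsilon}(g)\le C\big(\mu+\log(1/\varepsilon)\big).$$

*(c) Suppose the hypothesis of (b) holds with $L$ replaced by every symmetric $P$ that satisfies $0\preceq P\preceq I$ and whose off-diagonal entries are supported on the edges. Then*
$$K_{2\varepsilon}(g)\le C\big(\mu+\log(1/\varepsilon)\big).$$

The round restriction admits every protocol whose delay is bounded independently of $N$. Some restriction is needed, since $2(N-1)$ long messages suffice to collect $f$ at one node and return the answer.

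Part (c) concerns the general graph multiplier operators of [1]. For these, the Chebyshev recurrence with the coefficients of a best approximation is message-optimal, up to a constant factor, an additive $O(\log(1/\varepsilon))$ per edge, and a factor two in the error.

## III. Illustrative Applications

**Proposition 1.** *If $g$ extends to a bounded analytic function on a sector $|\arg\lambda|<\alpha$, then $Q_\varepsilon(g)=O(\log(1/\varepsilon))$. The constant depends only on $\alpha$ and the bound.*

*Proof:* A fixed Bernstein ellipse around $[1/4,1]$ lies in the sector, and the sector is invariant under scaling. Hence the Chebyshev series on all bands converge at a common geometric rate. ∎

For fixed $\varepsilon\le1/10$, Proposition 1 and the inequalities of Jackson, Markov and Bernstein give the following orders. Here $\tau\le1\le t$ and $\Delta\le\lambda_c\le1/4$.

| Task | Multiplier | $K_\varepsilon$ | $Q_\varepsilon$ |
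|---|---|---|---|
| Tikhonov denoising and classification | $\tau/(\tau+\lambda)$ | $\Theta(\tau^{-1/2})$ | $O(1)$ |
| Heat smoothing | $e^{-t\lambda}$ | $\Theta(\sqrt t)$ | $O(1)$ |
| Wavelet at scale $t$ | $t\lambda e^{-t\lambda}$ | $\Theta(\sqrt t)$ | $O(1)$ |
| Sharp lowpass | linear ramp from 1 to 0 on $[\lambda_c,\lambda_c+\Delta]$ | $\Theta(\sqrt{\lambda_c}/\Delta)$ | $\Theta(\lambda_c/\Delta)$ |

In the first three rows, Theorem 1 reduces the traffic per edge from $K$ to a polylogarithm of $K$. In the last row, the band degree is the ratio of the cutoff frequency to the transition width. A sharp cutoff in the middle of the spectrum therefore needs essentially all of the Chebyshev messages, in the setting of Theorem 2(b).

## IV. Distributed Tikhonov Filtering

Let $A:=L+\tau I$. We say that a symmetric matrix $B'$ is *within a factor* $\beta$ of $B$ if $B/\beta\preceq B'\preceq\beta B$.

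**Theorem 3.** *Let $0<\tau\le1$. On every graph with $\lambda_{\max}(L)\le1$, some linear protocol applies a matrix within a factor $1+\varepsilon$ of $A^{-1}$. It uses $O(\tau^{-1/2}\log^C(2/\tau)\log(1/\varepsilon))$ rounds and volume $O(|\mathcal E|\log^C(2/\tau)\log(1/\varepsilon))$.*

We build a two-level preconditioner. Elimination handles the part of the problem in which the random walk moves diffusively. The remaining part has so few degrees of freedom that Chebyshev iteration is affordable on it.

### A. Notation and Tools

Set
$$\kappa=1/\tau,\quad \ell=\lceil\ln\kappa\rceil,\quad k=8\ell,\quad m=\lceil\kappa^8\rceil,\quad r=\lceil2\ell^3\sqrt\kappa\,\rceil,$$
and $\rho(x,y)=\min\{1,\tau\,d(x,y)^2\}$. We use three known results.

- **(T1)** [13], [14] For $0<\gamma<1$, any sum of positive semi-definite $n\times n$ matrices has a nonnegative reweighting with $O(n/\gamma^2)$ nonzero terms that is within a factor $1+\gamma$ of it.
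- **(T2)** (Chebyshev iteration.) Let $B,Z\succ0$, with the eigenvalues of $ZB$ in a known interval $[\alpha,\alpha\beta]$. Then $O(\sqrt\beta\log(1/\varepsilon))$ multiplications by $B$ and $Z$ apply a matrix within a factor $1+\varepsilon$ of $B^{-1}$.
- **(T3)** [18] A symmetric stochastic matrix $S$ supported on edges and loops satisfies $S^t(x,y)\le2e^{-d(x,y)^2/2t}$.

For bounded $\kappa$, Theorem 3 follows from (T2) with $Z=I$. We therefore assume that $\kappa$ exceeds a large absolute constant.

A quantity is *negligible* if it is at most $e^{-c\ell^2}$. It stays negligible after multiplication by a fixed power of $\kappa$. A matrix is *cheap* if a linear protocol applies it in $\sqrt\kappa\,\ell^{O(1)}$ rounds with volume $|\mathcal E|\ell^{O(1)}$. An off-diagonal entry $(u,v)$ can always be applied by sending one number along a shortest path, in $d(u,v)$ rounds with volume $d(u,v)$.

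### B. A Potential That Localizes the Random Walk

Let the diagonal matrix $V=\operatorname{diag}(V_x)$ solve
$$\max\ \sum_xV_x\quad\text{subject to}\quad(A-V)_\Omega\succeq0\ \text{ for all }|\Omega|\le m,\tag{1}$$
where the subscript denotes a principal submatrix. Define
$$H:=A+V,\qquad M:=H^{-1}V,\qquad\Pi:=M^k,$$
$$D_{j,x}(h):=V_x\sum_yM^j(x,y)\big[(h_x-h_y)^2+\rho(x,y)h_x^2\big].$$

**Proposition 2.** *We have $\tau\le V_x\le2$ for all $x$, and:*

*(i) $\|V^{1/2}\Pi\|_F^2\le10N\kappa^{-7}$;*

*(ii) $\sum_{y:\,d(x,y)>r}M^j(x,y)$ is negligible for all $x$ and $1\le j\le k$;*

*(iii) $\sum_xD_{j,x}(h)\le O(\ell^6)\,h^TAh$ for all $h$ and $1\le j\le k$.*

The constraints of (1) give the low-rank property (i). The optimality of $V$ gives (ii) and (iii), which say that the jumps of $M$ are diffusive.

**Proposition 3.** *Some cheap symmetric matrix is within $e^{-\ell^3}$ of $H^{-1}$ in norm.*

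If $N\le m$, then $A\preceq H\preceq2A$ by (1), so $H^{-1}$ is already a good preconditioner. For the next subsection, let $N>m$.

### C. The Coarse Correction

**Proposition 4.** *There are weights $s_u\in[0,2\kappa^5]$, of which $O(N/\kappa)$ are nonzero, such that*
$$\|\Pi(s-\mathbf1)\|^2\le6N/\kappa,\qquad\sum_us_uD_{k,u}(\Pi f)\le O(\ell^6)f^TAf\ \text{ for all }f.$$

Put $\omega=\mathbf1+\Pi(s-\mathbf1)$, and call a node $y$ *bad* if $\omega_y<1/2$. There are at most $24N/\kappa$ bad nodes. Let $T$ consist of the bad nodes and the support of $s$, so that $|T|=O(N/\kappa)$.

Define a $\mathcal V\times T$ matrix $\Gamma$ as follows. For bad $y$, row $y$ is the indicator of $y$. For the other $y$,
$$\Gamma(y,u)=\Pi(y,u)s_u/\omega_y .$$
Finally, set
$$w:=\Gamma^TVM\Gamma,\qquad\alpha_u:=\tau+\sum_vw(u,v)\rho(u,v),$$
$$A_c:=\operatorname{diag}(\Gamma^TV\mathbf1+\alpha)-w,\qquad Z:=H^{-1}+H^{-1}V\Gamma A_c^{-1}\Gamma^TVH^{-1}.$$

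**Proposition 5.** *(i) $Z$ is within a factor $\ell^{O(1)}$ of $A^{-1}$. (ii) Some cheap matrix is within a constant factor of $A_c^{-1}$.*

> **Algorithm 1: Distributed preconditioner**
>
> Input at node $x$: $f_x$. Output at node $x$: the entry $x$ of the vector in step 4.
>
> 1. Compute $p=H^{-1}f$ by Proposition 3.
> 2. Compute $q=\Gamma^TVp$.
> 3. Compute $z$ by applying the matrix of Proposition 5(ii) to $q$.
> 4. Output $p+H^{-1}V\Gamma z$.

*Proof of Theorem 3:* Multiplication by $\Gamma$ or $\Gamma^T$ consists of $k$ multiplications by $H^{-1}$ and local operations. Replace every occurrence of $H^{-1}$ in Algorithm 1 by the matrix of Proposition 3. The resulting operator is symmetric and cheap.

There are $O(\ell)$ factors, each of norm $\kappa^{O(1)}$, so the replacement changes the operator by at most $e^{O(\ell^2)-\ell^3}$. Before the replacement, the operator dominates $H^{-1}\succeq I/4$. Afterwards it is therefore still within a factor $\ell^{O(1)}$ of $A^{-1}$. Use it as the preconditioner in (T2). If $N\le m$, use step 1 alone. ∎

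## V. General Multipliers

Let $K\ge1$, since $K=0$ requires no communication. Set
$$J=\lceil2\log_2(K+1)\rceil,\qquad a_j=2^{-j},\qquad y_j(\lambda)=\frac{a_j}{a_j+\lambda}.$$
Each $y_j(L)$ is a Tikhonov filter.

**Proposition 6.** *There are functions $\psi_j,\chi_j$ for $0\le j\le J$ such that*
$$\Big|g-\sum_j\chi_j\psi_j\Big|\le1.1\,\varepsilon\quad\text{on }[0,1].$$
*Here $\psi_j=\sigma_j-\sigma_{j+1}$, where $\sigma_0=1$, $\sigma_{J+1}=0$, and each other $\sigma_j$ is a polynomial in $y_j$ of degree $O(\Lambda)$ that does not depend on $g$. Each $\chi_j$ is a polynomial in $y_j$ of degree at most*
$$n_j=O\big(\min\{Q,K\sqrt{a_j}\}+\Lambda\big).$$
*All $\sigma_j$ and $\chi_j$ are bounded by 2 for $\lambda\in[0,1]$.*

*Proof of Theorem 1:* For each $j$, first apply $\psi_j(L)$ and then $\chi_j(L)$. Expand each polynomial in Chebyshev polynomials on the interval $y_j([0,1])\supseteq[1/2,1]$, and implement $y_j(L)$ by Theorem 3.

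The expansion coefficients are at most 4. If $\|U\|\le1$ is symmetric and is perturbed by a matrix of norm $\zeta\le c/n^2$, then the Chebyshev polynomial $T_n(U)$ changes by $O(n^2\zeta)$. This follows by induction from the three-term recurrence, because the second-kind polynomial of degree $i$ is bounded by $i+1$. Accuracy $(\varepsilon/(K+2))^{O(1)}$ in each $y_j(L)$ thus keeps the total error below $2\varepsilon$.

The number of rounds is $\sum_jn_ja_j^{-1/2}\Lambda^{O(1)}=K\Lambda^{O(1)}$. The volume is $\sum_jn_j|\mathcal E|\Lambda^{O(1)}=(Q+1)|\mathcal E|\Lambda^{O(1)}$. ∎

The transmitted numbers depend on $g$ only through upper bounds on $K$ and $Q$. A union of multipliers obeying the same bounds therefore costs no more than one multiplier. Running the linear protocol backwards applies its adjoint at the same cost.

## VI. Lower Bounds

Call a path *causal* if its successive edges carry messages in the forward direction in strictly increasing rounds. The output at $x$ depends only on those $f_y$ for which there is a causal path from $y$ to $x$, where paths of length zero are allowed.

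The first lemma removes nonlinearity. It is a form of the optimality of linear rules in minimax team problems [19].

**Lemma 1.** *If a protocol applies $g(P)$ with error $\varepsilon$, then some matrix $B$ satisfies $\|B-g(P)\|\le\varepsilon$ and has $B(x,y)=0$ whenever there is no causal path from $y$ to $x$.*

The second lemma shows that a short schedule on an expander has few long causal paths.

**Lemma 2.** *Consider a 6-regular graph whose second largest adjacency eigenvalue is at most $2\sqrt5$. A schedule with at most $\mu|\mathcal E|$ messages has at most $N\,54^{300\mu+1}\,4.8^{\,d}$ causal paths of length $d$.*

A graph of large girth has about $5^dN$ paths of length $d$. Thus $B$ vanishes on almost all pairs at a distance much larger than $\mu$. Averaging $B$ over pairs at equal distance then yields a polynomial approximation of $g$, which proves Theorem 2(b) and (c).

## VII. Concluding Remarks

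For the protocols considered here, the worst-case picture is as follows.

- The delay of a Laplacian filter is set by its degree on the whole spectrum.
- Its traffic is set by its degree on bands of fixed relative width.
- Both optima are attained together, up to logarithmic terms that do not involve the size of the network.
- For general sparse positive semi-definite matrices, the degree on the whole spectrum sets both costs.

Several questions remain. We prove that the coefficients of the protocol exist, but we do not give an efficient or distributed way to find them; (1) has exponentially many constraints. We bound the total volume and not the load of the busiest edge, and we do not treat quantization or normalized Laplacians. We also do not know whether the lower bounds hold for volume when the delay is unrestricted.

## VIII. Appendix

### Proof of Proposition 2

*Duality.* The dual of (1) minimizes $\sum_\Omega\operatorname{tr}(A_\Omega X_\Omega)$ over matrices $X_\Omega\succeq0$ whose diagonal entries sum to one at each node. Both programs are strictly feasible. Hence optimal solutions exist and satisfy $(A-V)_\Omega X_\Omega=0$.

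Split each $X_\Omega$ into rank-one terms. This gives vectors $\phi_i$, supported on sets $\Omega_i$ of size at most $m$, with
$$\sum_i\phi_i(x)^2=1\ \text{ for all }x,\qquad(A\phi_i)(x)=V_x\phi_i(x)\ \text{ for }x\in\Omega_i.\tag{2}$$
Consequently,
$$V_x=\sum_i\phi_i(x)(A\phi_i)(x)=\tau+\sum_yW_{xy}\Big(1-\sum_i\phi_i(x)\phi_i(y)\Big)\ge\tau .$$
The singleton constraints give $V_x\le1+\tau\le2$.

*Basic properties of $M$.* The matrix $M$ is nonnegative, its row sums are at most one, and $VM$ is symmetric. Write $\langle f,h\rangle_V=f^TVh$. Since $M=(I+V^{-1}A)^{-1}$, its spectrum lies in $[0,1]$, it contracts the form $f^TAf$, and $V(I-M)\preceq A$. Therefore
$$\tfrac12\sum_{x,y}V_xM^j(x,y)(f_x-f_y)^2+\sum_xV_x\big(1-(M^j\mathbf1)_x\big)f_x^2=\langle f,(I-M^j)f\rangle_V\le j\,f^TAf.\tag{3}$$

*Part (i).* Fix $x$ and let $f^{(j)}=M^je_x\ge0$. Symmetry of $VM^j$ gives $\sum_yV_yf^{(j)}_y\le V_x\le2$, so $\|f^{(j)}\|_1\le2\kappa$.

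With $\theta=2\kappa/m$, the vector $h=(f^{(j)}-\theta)_+$ has at most $m$ nonzero entries. Truncation does not increase the form $A$, so (1) gives
$$f^{(j)T}Af^{(j)}\ge h^TAh\ge\|h\|_V^2\ge\|f^{(j)}\|_V^2-4\theta .$$
Since $(A+V)f^{(j)}=Vf^{(j-1)}$,
$$2\|f^{(j)}\|_V^2-4\theta\le\langle f^{(j)},f^{(j-1)}\rangle_V\le\tfrac12\|f^{(j)}\|_V^2+\tfrac12\|f^{(j-1)}\|_V^2 .$$
By induction, $\|f^{(k)}\|_V^2\le2\cdot3^{-k}+4\theta\le10\kappa^{-7}$. Sum over $x$.

*Part (ii).* Consider a walk that, at node $x$, *dies*, *rings* or *steps*, with probabilities proportional to $\tau$, $V_x$ and $1$. A ring leaves it in place. A step follows the symmetric stochastic matrix $S=I-L$.

Because $H=(1+\tau)I+V-S$, the entry $H^{-1}(x,y)$ is the expected number of steps taken from $y$ before the first ring or death. Also, $M^j(x,y)$ is the probability that a $j$th ring occurs and that it occurs at $y$.

Divide the walk into epochs. When an epoch starts at $x$, draw an index $i$ with probability $\phi_i(x)^2$. The epoch ends at the next ring, at death, or on leaving $\Omega_i$. Given $i$, it ends with a ring at $y$ with probability $M_i(x,y)$, where $M_i=H_{\Omega_i}^{-1}V_{\Omega_i}$. Extended by zeros, $M_i$ satisfies $0\le M_i\le M$ entrywise.

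By (2), $\phi_i=2M_i\phi_i$. The Cauchy–Schwarz inequality gives
$$1=2\sum_{i,y}\phi_i(x)M_i(x,y)\phi_i(y)\le2\Big(\sum_{i,y}\phi_i(x)^2M_i(x,y)\Big)^{1/2}\Big(\sum_yM(x,y)\Big)^{1/2}.$$
Hence every epoch ends with a ring with conditional probability at least $1/4$.

Outside an event of negligible probability, the following three statements hold.

1. Death or the $k$th ring occurs within $\ell^2$ epochs. This is a binomial tail bound, since $k=8\ell$.
2. The walk takes at most $\kappa\ell^2$ steps. The failure probability is at most $(1+\tau)^{-\kappa\ell^2}$.
3. In each of these epochs, after $t$ steps inside $\Omega_i$ the walk is within distance $\ell\sqrt t$ of the start of the epoch. By (T3) and a union bound over epochs, over $t\le\kappa\ell^2$ and over $\Omega_i$, the failure probability is at most $2\kappa\ell^4m\,e^{-\ell^2/2}$.

An epoch with $t$ steps then moves the walk by at most $2\ell\sqrt t$, including a possible exit step. Let $t_j$ be the number of steps before the $j$th ring or death. If the walk starts at $x$ and its $j$th ring occurs at $y$, with $j\le k$, then Cauchy–Schwarz over the epochs gives
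$$d(x,y)^2\le4\ell^4t_j\le r^2 .\tag{4}$$
This proves (ii).

*Part (iii).* By (3), the squared differences contribute at most $2j\,h^TAh$. By (4),
$$\sum_yM^j(x,y)\rho(x,y)\le4\ell^4\tau\,\mathbb E_xt_j+\text{a negligible term}.$$
The negligible term contributes at most $\tau\|h\|^2\le h^TAh$. Next,
$$V_x\mathbb E_xt_j=\sum_{i=1}^j\sum_yV_x\,(M^{i-1}H^{-1})(x,y)=\sum_{i=1}^j\sum_yM^i(y,x).$$
Using $h_x^2\le2h_y^2+2(h_x-h_y)^2$, the bound $\tau\le V_y$, and (3),
$$\tau\sum_{x,y}M^i(y,x)h_x^2\le(2+4i)\,h^TAh .$$
Summing over $i\le j\le8\ell$ proves (iii). ∎

### Proof of Proposition 3

We have $\tau I\preceq H\preceq4I$ and $H^{-1}\mathbf1\le\kappa\mathbf1$. Since $H^{-1}(x,y)\le\kappa M(x,y)$, the entries of $H^{-1}$ at distance greater than $r$ have negligible row sums. In this proof, let
$$\theta=1/\ell,\qquad J=3\ell^2,\qquad\gamma=1/J,\qquad p_j=(1-\theta)^j .$$

*The hierarchy.* We define sets $\mathcal V=T_0\supseteq\dots\supseteq T_J$. Let $H_j$ be the Schur complement of $H$ onto $T_j$. It is diagonally dominant and satisfies $\tau I\preceq H_j\preceq4I$. Its inverse is the principal submatrix of $H^{-1}$ on $T_j$. Write its off-diagonal entries as $-w_j(u,v)\le0$.

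At level $j$, mark each node of $\mathcal V$ independently with probability $\theta$. Let $F_j$ consist of the marked $u\in T_j$ for which
$$\sum_{v\in T_j\setminus\{u\}\text{ marked}}w_j(u,v)\le H_j(u,u)/2,$$
and set $T_{j+1}=T_j\setminus F_j$. By Markov's inequality, each node of $T_j$ enters $F_j$ with probability at least $\theta(1-2\theta)$. Since $\theta^2J=3$,
$$\mathbb E|T_j|\le N(1-\theta+2\theta^2)^j=O(Np_j),\qquad p_J\le\kappa^{-3}.$$

*Sparse approximations.* Let $r_j=1+\ell^2/p_j$. Call a pair *far* if its distance exceeds $r$, *medium* if its distance lies in $(r_j,r]$, and *short* otherwise.

The Neumann series for $H_j^{-1}$ gives $w_j(u,v)\le16H^{-1}(u,v)$. So the far entries have negligible row sums.

The entry $w_j(u,v)$ is a sum over walks $u=x_0,\dots,x_n=v$ in $\mathcal G$ whose interior avoids $T_j$. Such a walk has weight
$$\prod_{i=1}^nW_{x_{i-1}x_i}\Big/\prod_{i=1}^{n-1}H(x_i,x_i).$$
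The total weight of all walks in $\mathcal G$ is $\mathbf1^T(W+WH^{-1}W)\mathbf1\le2\kappa N$.

A walk joining a medium pair has at least $\ell^2/p_j$ distinct interior nodes. Independently with probability $p_j$, each of them is unmarked at all earlier levels, and then it lies in $T_j$. Hence the expected total weight of the medium entries is at most $2\kappa Ne^{-\ell^2}$. Let $B_j$ be the set of nodes whose medium entries sum to more than $\kappa^{-4}$. Then $\mathbb E|B_j|\le N/\kappa$.

Delete the far entries of $H_j$, and the medium entries with an endpoint outside $B_j$, keeping the diagonal. The medium entries in the rows outside $B_j$ have row sums at most $\kappa^{-4}$ and column sums at most 4. By the Schur test, the deletion changes $H_j$ by $O(\kappa^{-2})\le\gamma\tau$ in norm.

What remains is a nonnegative diagonal matrix, a Laplacian of short pairs on $T_j$, and a Laplacian of medium pairs on $B_j$. Apply (T1) to each Laplacian. The result $\tilde H_j$ is within a factor $1+O(\gamma)$ of $H_j$. It can be applied in $r$ rounds, with expected volume
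$$O(\gamma^{-2})\,\mathbb E\big(|T_j|r_j+|B_j|r\big)=N\ell^{O(1)}.$$

*The last level.* The matrix $H_J^{-1}\succeq I/4$ is nonnegative, with row sums at most $\kappa$. Delete its far entries and write the rest as a diagonal matrix minus a Laplacian of norm at most $2\kappa$. Sparsify that Laplacian with accuracy $1/(20\kappa)$.

The total change is at most $1/8$ in norm, so the result $Z_J$ is within a factor 2 of $H_J^{-1}$. It can be applied in $r$ rounds with expected volume $O(\kappa^2r)\,\mathbb E|T_J|=O(N)$. Fix an outcome of the marks for which the sum of all these volumes is $N\ell^{O(1)}$.

*Back substitution.* Partition $\tilde H_j$ according to $F=F_j$ and $T=T_{j+1}$. Let $E=(\tilde H_{FF})^{-1}$, and let $H'$ be the Schur complement of $\tilde H_j$ onto $T$. Then
$$\tilde H_j^{-1}=\begin{bmatrix}E&0\\0&0\end{bmatrix}+\begin{bmatrix}-E\tilde H_{FT}\\I\end{bmatrix}(H')^{-1}\begin{bmatrix}-\tilde H_{TF}E&I\end{bmatrix}.$$
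The matrix $H'$ is within a factor $1+O(\gamma)$ of $H_{j+1}$. By the choice of $F_j$, the block $\tilde H_{FF}$ is within a constant factor of a diagonal matrix. So (T2) applies $E$ to accuracy $\kappa^{-10}$ with $O(\ell)$ multiplications.

Define $Z_j$ by the displayed formula, with this approximation of $E$ and with $Z_{j+1}$ in place of $(H')^{-1}$. All factors have norm $O(\kappa)$ and $\tilde H_j^{-1}\succeq I/5$, so each level loses a factor $1+O(\gamma)$. Each level calls the next one once. Thus $Z_0$ is cheap and within a constant factor of $H^{-1}$. A final use of (T2), with $O(\ell^3)$ iterations, completes the proof. ∎

### Proof of Proposition 4

We need a selection lemma. Statements of this kind also follow from higher-rank Kadison–Singer theorems [20]. We give a short proof by the barrier method of [13].

**Lemma 3.** *Let $X_1,\dots,X_N\succeq0$ have a nonzero sum $X\preceq I$ with $\operatorname{tr}X\le D$, and let $0<\gamma<1/2$. For $n=\lceil D/\gamma^2\rceil$, there are indices $u_1,\dots,u_n$, possibly repeated, with $\frac Nn\sum_iX_{u_i}\preceq(1+3\gamma)I$.*

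*Proof:* Start with $B=0$ and $b=\gamma$. We maintain $B\prec bI$ and $\operatorname{tr}X(bI-B)^{-1}\le D/\gamma$.

Let $\delta=(1+2\gamma)/n$ and $G=((b+\delta)I-B)^{-1}$. For $Y=(N/n)X_u$ with $u$ uniformly random,
$$\mathbb E\Big[\frac{\operatorname{tr}(XGYG)}{\delta\operatorname{tr}(XG^2)}+\operatorname{tr}(GY)\Big]\le\frac1{n\delta}+\frac D{\gamma n}<1 .$$
Choose $u$ for which the bracket is less than one. Then $B+Y\prec(b+\delta)I$, and
$$\big((b+\delta)I-B-Y\big)^{-1}\preceq G+\frac{GYG}{1-\operatorname{tr}(GY)} .$$
The new potential is thus at most $\operatorname{tr}X(G+\delta G^2)\le\operatorname{tr}X(bI-B)^{-1}$. After $n$ steps, $b=1+3\gamma$. ∎

By Proposition 2(iii), and because $\Pi$ contracts the form $A$,
$$\sum_uD_{k,u}(\Pi f)\le\beta f^TAf\quad\text{for some }1\le\beta=O(\ell^6).$$
Let $X_u$ be block diagonal with the following three blocks.

1. The matrix of the form $f\mapsto\beta^{-1}D_{k,u}(\Pi A^{-1/2}f)$.
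2. The matrix $\xi_u\xi_u^T$, where $\xi_u=\big(N^{-1/2},\ \sqrt{\tau/2}\;\Pi(e_u-\mathbf1/N)\big)$.
3. The matrix $\kappa^{-5}e_ue_u^T$.

Each family of blocks sums to at most $I$. For the second family, use $\sum_u(e_u-\mathbf1/N)=0$ and $\|\Pi\|^2\le\max V_x/\min V_x\le2\kappa$.

Since $\sum_uD_{k,u}(h)\le5\|h\|_V^2$, Proposition 2(i) bounds the three total traces by $50N\kappa^{-6}$, $1+5N\kappa^{-7}$ and $N\kappa^{-5}$. As $N>\kappa^8$, Lemma 3 applies with $D=2N\kappa^{-5}$ and $\gamma=\kappa^{-2}$. Here $n=\lceil2N/\kappa\rceil$.

Let $s_u$ be $N/n$ times the multiplicity of $u$, so that $\sum_us_u=N$. The first block gives the energy bound, and the third gives $s_u\le2\kappa^5$.

The second block $Y=\sum_us_u\xi_u\xi_u^T$ has top left entry one and satisfies $Y^2\preceq(1+3\gamma)Y$. So its first column has squared norm at most $1+3\gamma$. This says that $\frac\tau{2N}\|\Pi(s-\mathbf1)\|^2\le3\gamma$, which is the remaining claim. ∎

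### Proof of Proposition 5

*Part (i).* For $y$ not bad,
$$1-(\Gamma\mathbf1)_y=\frac{1-(\Pi\mathbf1)_y}{\omega_y}\in\big[0,\ 2(1-(\Pi\mathbf1)_y)\big].$$
For bad $y$ the left side is zero. Consider the form
$$\Phi(f,z)=f^TAf+\sum_{y,u}V_y\Gamma(y,u)(f_y-z_u)^2+\sum_yV_y\big(1-(\Gamma\mathbf1)_y\big)f_y^2+\sum_u\alpha_uz_u^2 .$$
Its matrix has diagonal blocks $H$ and $A_c+w$, and off-diagonal block $-V\Gamma$. Block inversion gives
$$f^TZ^{-1}f=\min_z\Phi(f,z)\ge f^TAf .$$

For the reverse bound, let $h=\Pi f$ and let $z$ be the restriction of $h$ to $T$. Bad rows contribute nothing to the next sum, so Proposition 4 gives
$$\Theta:=\sum_{y,u}V_y\Gamma(y,u)\big[(h_y-h_u)^2+\rho(y,u)h_u^2\big]\le2\sum_us_uD_{k,u}(h)\le O(\ell^6)f^TAf .$$

By (3), $\|f-h\|_V^2\le\langle f,(I-\Pi)f\rangle_V\le k\,f^TAf$. Hence the second term of $\Phi$ is at most $2k\,f^TAf+2\Theta$. The third term is at most $2k\,f^TAf$, again by (3). Also $\tau\|z\|^2\le h^TAh\le f^TAf$.

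It remains to bound $\sum_{u,v}w(u,v)\rho(u,v)h_u^2$. The entry $w(u,v)$ is a sum over chains $u,y,y',v$ with weights
$$\Gamma(y,u)\,V_yM(y,y')\,\Gamma(y',v).\tag{5}$$
The marginal weights of the three links are at most $V_y\Gamma(y,u)$, $V_yM(y,y')$ and $V_{y'}\Gamma(y',v)$. Since $\sqrt\rho$ is a metric bounded by one,
$$\begin{aligned}\rho(u,v)h_u^2\le C\big[&\rho(y,u)h_u^2+\rho(y,y')h_y^2+\rho(y',v)h_v^2\\&+(h_u-h_y)^2+(h_y-h_{y'})^2+(h_{y'}-h_v)^2\big].\end{aligned}$$
The sum is therefore $O\big(\Theta+\sum_yD_{1,y}(h)\big)=O(\ell^6)f^TAf$.

*Part (ii).* The matrix $w$ is symmetric and nonnegative, and $w\mathbf1\le\Gamma^TV\mathbf1$. Hence
$$z^TA_cz=\sum_{u<v}w(u,v)\big[(z_u-z_v)^2+\rho(u,v)(z_u^2+z_v^2)\big]+\sum_u\nu_uz_u^2,\quad\nu_u\ge\tau.\tag{6}$$

If $d(u,v)>3r$, every chain in (5) has a link longer than $r$. By Proposition 2(ii), the symmetry of $V\Pi$, and $s_u\le2\kappa^5$, such chains have negligible total weight at each $u$. Deleting these pairs from (6) thus changes $A_c$ by a factor of at most 2.

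Apply (T1) to the remaining bracketed terms. This leaves $O(|T|)$ pairs, with new weights $\tilde w(u,v)$, and loses a constant factor.

For each retained pair, put $d=d(u,v)\le3r$ and choose a shortest path. Give the pair private variables $z_1,\dots,z_{d-1}$, stored at the interior nodes of that path, and set $z_0=z_u$, $z_d=z_v$. Replace $(z_u-z_v)^2$ by
$$d\sum_{i=1}^d\Big[(z_i-z_{i-1})^2+\frac{z_i^2+z_{i-1}^2}{r^2}\Big].\tag{7}$$
By Cauchy–Schwarz, (7) is at least $(z_u-z_v)^2$. With linear interpolation it is at most
$$(z_u-z_v)^2+\frac{2d^2}{r^2}(z_u^2+z_v^2)\le(z_u-z_v)^2+18\rho(u,v)(z_u^2+z_v^2).$$
So the enlarged matrix $\hat A$ has a Schur complement onto $T$ within a constant factor of $A_c$.

By (7),
$$\operatorname{diag}(\hat A)/(1+r^2)\preceq\hat A\preceq2\operatorname{diag}(\hat A).$$
By (T2), $O(r)$ multiplications by $\hat A$ apply its inverse within a constant factor. Each multiplication takes one round and volume $O(|T|r)$. The total volume is $O(|T|r^2)=N\ell^{O(1)}$. Restricting inputs and outputs to $T$ gives the required matrix. ∎

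### Proof of Proposition 6

Let $\delta=\varepsilon/(100(J+1))$. Put $I_j=[a_j/4,a_j]$ for $j<J$, and $I_J=[0,a_J]$.

*Local polynomials.* Let $p$ have degree $K$ and be within $\varepsilon$ of $g$ on $[0,1]$. Then $p(\sin^2\vartheta)$ is a trigonometric polynomial of degree $2K$, bounded by 2 on the real line. Since $|\operatorname{Im}\vartheta|\le|\sin\vartheta|$,
$$|p(\lambda)|\le2e^{3K\sqrt a}\quad\text{for complex }|\lambda|\le2a .$$
By Cauchy's estimate, truncating the Taylor series of $p$ at degree $O(K\sqrt a+\Lambda)$ changes $p$ by at most $\delta$ on $[0,a]$.

For $j<J$ we may instead use degree $Q$, and for $j=J$ we have $K\sqrt{a_J}\le1$. So there are polynomials $p_j$ within $\varepsilon+\delta$ of $g$ on $I_j$, of degree at most
$$q_j=O\big(\min\{Q,K\sqrt{a_j}\}+\Lambda\big).$$
They satisfy $|p_j|\le2$ on $I_j$. Chebyshev's growth bound gives $|p_j|\le2(6/y_j)^{q_j}$ for all $\lambda\ge0$.

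*A partition of unity.* Define the polynomial
$$B_{n,U}(y)=\Pr\{\operatorname{Bin}(n,y)/n\in U\}.$$
By Hoeffding's inequality, it is within $2e^{-cn}$ of the indicator of an interval $U$ at every $y$ whose distance from the relative boundary of $U$ in $[0,1]$ is at least $0.01$.

For $1\le j\le J$, take $\sigma_j=B_{n,[0.59,1]}(y_j)$ with $n=O(\Lambda)$. Then $\sigma_j\ge1-\delta$ for $\lambda\le0.6a_j$, and $\sigma_j\le\delta$ for $\lambda\ge0.8a_j$. The $\sigma_j$ decrease in $j$, so the $\psi_j$ are nonnegative and sum to one.

Moreover, $\psi_j\le\delta$ outside the core $I_j'$, where
$$I_0'=[0.3,1],\qquad I_j'=[0.3a_j,0.8a_j]\ \ (0<j<J),\qquad I_J'=[0,0.8a_J].$$

*Cutting off $p_j$.* Let $U_0=[0.25,0.78]$, $U_J=[0.53,1]$, and $U_j=[0.53,0.78]$ otherwise. Set
$$\chi_j=p_j\,B_{n_j,U_j}(y_j),\qquad n_j=\lceil C(q_j+\Lambda)\rceil\ge8q_j .$$
The factor $B_{n_j,U_j}(y)$ is divisible by $y^{q_j}$, so $\chi_j$ is a polynomial in $y_j$ of degree at most $n_j$.

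This factor is always at most $(16y_j)^{n_j/4}$. For $\lambda\in[0,1]\setminus I_j$ it is also at most $2e^{-cn_j}$. Combining the two bounds with exponents $4q_j/n_j$ and $1-4q_j/n_j$ gives, for such $\lambda$,
$$|\chi_j|\le2\cdot96^{q_j}(2e^{-cn_j})^{1/2}\le2 .$$
On $I_j$ we have $|\chi_j|\le|p_j|\le2$. On $I_j'$ the factor is at least $1-\delta$, so $|\chi_j-g|\le\varepsilon+3\delta$ there. Therefore
$$\Big|g-\sum_j\chi_j\psi_j\Big|\le\sum_j\psi_j|g-\chi_j|\le\varepsilon+3\delta+3(J+1)\delta\le1.1\,\varepsilon .\qquad∎$$

### Proof of Lemma 1

Call a matrix *allowed* if it has the stated zeros. Let $f$ be centered Gaussian with covariance $\Sigma$, where $\operatorname{tr}\Sigma=1$. The mean squared error of the protocol is at most $\varepsilon^2$.

Replace each output by the conditional expectation of its target, given the entries of $f$ on which that output can depend. This does not increase the error, and the new outputs are linear in $f$. So for each $\Sigma$ some allowed $B$ satisfies
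$$\operatorname{tr}\big[(B-g(P))\Sigma(B-g(P))^T\big]\le\varepsilon^2 .$$
The left side is convex in $B$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem gives one allowed $B$ that works for all $\Sigma$. ∎

### Proof of Lemma 2

Divide time greedily into blocks. A block consists of a maximal, possibly empty, run of rounds with at most $N/100$ messages in total, followed by one more round if any remains. Every block except the last contains more than $N/100$ messages. Since $|\mathcal E|=3N$, there are at most $300\mu+1$ blocks.

Let $W$ be the unweighted adjacency matrix. The messages of a run touch a set $U$ of at most $N/50$ nodes. Since $W\preceq2\sqrt5\,I+\frac6N\mathbf1\mathbf1^T$, the restriction $W_U$, extended by zeros, has norm at most $2\sqrt5+6/50<4.6$.

Within a block, a causal path walks inside $U$ and then takes at most one more step. Let $Z_d$ count the causal paths of length $d$. For $z=1/4.8$,
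$$\sum_dZ_dz^d\le\mathbf1^T\prod_{\text{blocks}}\big[(I-zW_U)^{-1}(I+zW)\big]\mathbf1\le N\,(24\cdot2.25)^{300\mu+1}.\qquad∎$$

### Proof of Theorem 2

*Part (a).* On a cycle with $N>2R+1$, average the matrix of Lemma 1 over the rotations and reflections. The result is a symmetric circulant of bandwidth at most $R$, and hence a polynomial in $L$ of degree at most $R$. This polynomial is within $\varepsilon$ of $g$ at all eigenvalues $\sin^2(\pi i/N)$. Let $N\to\infty$ and take a convergent subsequence of these polynomials.

*The graphs for (b) and (c).* Let $I=[-2\sqrt5,2\sqrt5]$. By [21], there are arbitrarily large connected non-bipartite 6-regular graphs of girth $\Omega(\log N)$ whose nontrivial adjacency eigenvalues lie in $I$.

For (b), fix $a\in(0,1]$. Let $\hat W$ be the adjacency matrix of such a graph, and put
$$P=L=\frac{a\,(6\,\mathrm{Id}-\hat W)}{6+2\sqrt5}.$$
Then $\lambda_{\max}(L)\le a$. The affine map taking $\hat W$ to $P$ sends $I$ onto an interval containing $[a/4,a]$.

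For (c), take the bipartite double covers of these graphs. By [22], a bipartite 6-regular graph has a signed adjacency matrix $\hat W$ with spectrum in $I$. Put $P=\frac12\mathrm{Id}-\hat W/(4\sqrt5)$. The corresponding affine map sends $I$ onto $[0,1]$.

In both cases Lemma 2 applies, and $g(P)=\hat g(\hat W)$, where $\hat g$ is $g$ composed with the affine map. It suffices to prove
$$\deg_{2\varepsilon}(\hat g;I)\le C\big(\mu+\log(1/\varepsilon)\big).$$
Choose $c$ so that $c\log N$ is less than half the girth.

*Radial averages.* Define
$$F_0=1,\quad F_1=x,\quad F_2=x^2-6,\quad F_{d+1}=xF_d-5F_{d-1}\ \ (d\ge2).$$
We use the following standard facts.

- The $F_d$ are orthogonal for the Kesten–McKay measure $\nu$, whose support is $I$. Their squared norms are $N_0=1$ and $N_d=6\cdot5^{d-1}$.
- On $I$, $|F_d|\le2(d+1)5^{d/2}$.
- For $d$ less than half the girth, $F_d(\hat W)$ has entries $\pm1$ on the pairs at distance $d$, and zeros elsewhere.
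- As the girth grows, the empirical spectral measure of $\hat W$ converges to $\nu$ [23]. The signs do not matter, since they cancel on closed walks in a tree.

Let $B$ be the matrix of Lemma 1, so that $\|B\|\le2$. For $d$ less than half the girth, put
$$b_d=\frac{\operatorname{tr}(BF_d(\hat W))}{NN_d}.$$
A causal path is shorter than half the girth, so it is the unique shortest path between its endpoints. Hence at most $Z_d$ pairs at distance $d$ carry a nonzero entry of $B$. By Cauchy–Schwarz, $|\operatorname{tr}(BF_d(\hat W))|\le2\sqrt{NZ_d}$. Lemma 2 now gives
$$|b_d|\max_I|F_d|\le4(d+1)\,54^{150\mu+1}\,0.96^{d/2}.\tag{8}$$

*Passing to the limit.* Take a sequence of graphs along which every $b_d$ converges, and keep the notation $b_d$ for the limits. By (8), the series $u=\sum_db_dF_d$ converges uniformly on $I$.

For every polynomial $q$, orthogonality gives $\int uq\,d\nu=\lim\frac1N\operatorname{tr}(Bq(\hat W))$. Therefore
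$$\Big|\int(u-\hat g)q\,d\nu\Big|=\lim\frac1N\Big|\operatorname{tr}\big[(B-\hat g(\hat W))q(\hat W)\big]\Big|\le\varepsilon\int|q|\,d\nu .$$
Polynomials are dense in $L^1(\nu)$ and $u-\hat g$ is continuous, so $|u-\hat g|\le\varepsilon$ on $I$. By (8), truncating $u$ at degree $C(\mu+\log(1/\varepsilon))$ changes it by at most $\varepsilon$. This proves (c). Taking the supremum over $a$ proves (b). ∎
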